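# Approximation of distributed delays by moving pointwise delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed delay cannot be approximated in operator norm by sums of fixed pointwise delays. We determine how much of this obstruction survives, for the $L_2$-induced norm, when the delays and their gains may depend on time. The kernel $f\neq0$ has bounded variation and is supported in $[0,\vartheta]$, and the delays stay in this interval. With $N$ measurable delays, the optimal error equals $\|f\|_1/(1+\sqrt N)$ for exponential kernels, and is asymptotic to this value for all kernels. With piecewise affine delays, the infimum of the error over all $N$ is half the norm of the operator. With delays of speed at most $\delta\le1/2$, the least number needed for accuracy $\varepsilon$ is $\varepsilon^{-2+o(1)}\ln(1/\delta)$ as $\varepsilon\to0$, uniformly in $\delta$, and smooth periodic delays achieve this order. We apply the result to the $L_2$ stabilization of a first-order plant with input delay.

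## 1. Introduction

Finite spectrum assignment [1] leads to control laws containing a distributed delay
$$(K_fu)(t)=\int_0^\vartheta f(\tau)u(t-\tau)\,d\tau .$$
The obvious implementation replaces the integral by a quadrature rule, that is, by a sum of pointwise delays. This can destabilize the loop however fine the rule is [2,3]. The reason is that the error remains large at high frequencies, and the usual remedy is a low-pass filter [4,5].

Lu, Di Loreto, Eberard and Simon [6] placed these facts in the graph topology. They proved that a distributed delay is never a limit of sums of fixed pointwise delays [6, Theorem 2]. They therefore set quadrature aside in favour of approximants containing stable filters.

We ask whether quadrature still fails if its nodes are allowed to move:
$$(Su)(t)=\sum_{k=1}^N c_k(t)\,u(t-\tau_k(t)).\tag{1}$$
For the $L_\infty$-induced norm used in [6], it does (Section 4.3). For the $L_2$-induced norm, in which fixed nodes also fail, the answer depends on how the nodes move. We prove three results for nonzero kernels of bounded variation and nodes in $[0,\vartheta]$.

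- For unrestricted nodes, the optimal error is asymptotic to $\|f\|_1/\sqrt N$. For the elementary distributed delays of [6], it is exactly $\|f\|_1/(1+\sqrt N)$.
- Switched, triangular or sawtooth nodes never give an error below $\|K_f\|/2$, and this constant is sharp.
- Smooth nodes give convergence under any positive speed limit. For small $\varepsilon$, for $\delta\le1/2$ and for any $\beta>0$, the least number $N$ of nodes of speed at most $\delta$ that achieve error $\varepsilon$ satisfies
$$c\,\varepsilon^{-2}\Big(1+\frac{\ln(1/\delta)}{\ln(1/\varepsilon)}\Big)\le N\le C_\beta\,\varepsilon^{-2-\beta}\ln(1/\delta).$$

The last statement is the main result. At a fixed small accuracy, the speed that the nodes need is exponentially small in their number.

The closest work in control is that of Michiels, Van Assche and Niculescu [7], who relate a rapidly varying delay in a differential equation to a distributed delay by averaging. Here the delays vary slowly, and no integrator smooths the error.

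The constant $1/(1+\sqrt N)$ is Mathé's optimal error for Monte Carlo integration [8], and our first result is an operator counterpart of his theorem. The lower bound for slow nodes uses Alon's rank argument [9]. The upper bound rests on expansion for monotone maps, established by Bourgain and Yehudayoff [10] and extended in [11]. The size bounds in those works are polynomial in the inverse distortion. We reach logarithmic size, for maps close to rotations, by adapting the replacement product [12,13]. We then apply the amplification theorem of [14].

Section 2 gives the definitions and a basic estimate. Section 3 contains the exact values and the lower bounds. Section 4 constructs the slow rules, and Section 5 applies them to stabilization.

## 2. Distributed delays and moving pointwise delays

### 2.1. Distributed delays

Signals belong to $L_2(\mathbb R_+)$ and are extended by zero to negative times. Unmarked norms are $L_2$ norms or the operator norms they induce, and $j^2=-1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

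Throughout, $f:\mathbb R\to\mathbb C$ vanishes outside $[0,\vartheta]$, has finite total variation $V$, and satisfies $\|f\|_1>0$. If $\hat f$ is its Laplace transform, then
$$\|K_f\|=\|\hat f\|_\infty:=\max_{\omega\in\mathbb R}|\hat f(j\omega)|\le\|f\|_1,\qquad |\hat f(j\omega)|\le V/|\omega| .$$
This class contains the nonzero distributed delays of [6]. In particular it contains the elementary ones, $\theta_\lambda(t)=e^{\lambda t}1_{[0,\vartheta]}(t)$ with $\lambda\in\mathbb C$.

### 2.2. Rules with moving nodes

**Definition 1.** A *rule* is an operator (1) with Borel gains $c_k:\mathbb R_+\to\mathbb C$ and Borel nodes $\tau_k:\mathbb R_+\to[0,\vartheta]$. It has *error* at most $\varepsilon$ if $\|(K_f-S)u\|\le\varepsilon\|u\|$ for every square integrable Borel function $u$. It has *speed* at most $\delta$ if every node is $\delta$-Lipschitz.

We write $E_N(f)$ for the infimum of the errors of rules with $N$ nodes. We write $N_f(\varepsilon,\delta)$ for the least number of nodes of a rule with error at most $\varepsilon$ and speed at most $\delta$.

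In Lemma 1 and in the lower bounds, we normalize the gains without changing $S$ or its nodes. If several nodes coincide at time $t$, we assign their total gain to the one with the smallest index. We also set $c_k(t)=0$ when $t<\tau_k(t)$.

**Lemma 1.** *If $S$ has error at most $\varepsilon$, then for all $L>\vartheta$ and $\omega\in\mathbb R$,*
$$\int_0^L\sum_k|c_k(t)|^2dt\le\varepsilon^2L,\tag{2}$$
$$\int_\vartheta^L\Big|\hat f(j\omega)-\sum_kc_k(t)e^{-j\omega\tau_k(t)}\Big|^2dt\le\varepsilon^2L.\tag{3}$$

*Proof.* For (3), take $u(t)=e^{j\omega t}1_{[0,L)}(t)$.

For (2), cut $[0,L)$ into $m$ equal half-open intervals. Let $u_m$ equal an independent uniform random sign on each of them, and zero elsewhere. Then $\|u_m\|^2=L$ and
$$\mathbb E\|K_fu_m\|^2\le m(L/m)^2\|f\|^2\to0 .$$
Hence $\limsup_m\mathbb E\|Su_m\|^2\le\varepsilon^2L$. For fixed $t<L$, the points $t-\tau_k(t)$ with nonzero gain are distinct points of $[0,L)$. Therefore $\mathbb E|Su_m(t)|^2=\sum_k|c_k(t)|^2$ for large $m$, and Fatou's lemma gives (2). $\square$

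## 3. Limits of approximation

### 3.1. Unrestricted nodes

**Theorem 1.** *For every $N\ge1$,*
$$\frac{\|\hat f\|_\infty}{1+\sqrt N}\le E_N(f)\le\frac{\|f\|_1}{1+\sqrt N},$$
*and $\sqrt N\,E_N(f)\to\|f\|_1$ as $N\to\infty$. In particular, for every $\lambda\in\mathbb C$,*
$$E_N(\theta_\lambda)=\frac{\|\theta_\lambda\|_1}{1+\sqrt N}.$$

*Proof.* Let $S$ have $N$ nodes and error at most $\varepsilon$. Let $\varphi(\tau)=\sum_la_le^{-j\omega_l\tau}$ be a finite sum with real frequencies and $|\varphi|\le1$ on $[0,\vartheta]$. In the norm of $L_2(\vartheta,L)$, inequalities (3) and (2) give
$$\Big\|\int f\varphi-\sum_kc_k\varphi(\tau_k)\Big\|\le\varepsilon\sqrt L\sum_l|a_l|,\qquad\Big\|\sum_kc_k\varphi(\tau_k)\Big\|\le\varepsilon\sqrt{NL}.$$
Letting $L\to\infty$, we obtain
$$\Big|\int f\varphi\Big|\le\varepsilon\Big(\sum_l|a_l|+\sqrt N\Big).$$
A single exponential gives the stated lower bound. Since finite trigonometric sums are dense in $C[0,\vartheta]$, we also get $\liminf\sqrt NE_N(f)\ge\|f\|_1$.

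For the upper bound, note that $\|K_f-K_g\|\le\|f-g\|_1$. We may therefore assume that $f$ is supported in $[0,\vartheta-h_0]$ for some $h_0>0$, and that $\|f\|_1=1$. Choose Borel functions $X_1,\dots,X_N:[0,1)\to[0,\vartheta-h_0]$ that are independent under Lebesgue measure, each with density $|f|$.

Put $\kappa=\sqrt N/(1+\sqrt N)$ and take $0<h\le h_0$. For $t=(i+x)h$, with $i\ge0$ an integer and $x\in[0,1)$, define
$$\tau_k(t)=xh+X_k(x),\qquad c_k(t)=\frac\kappa N\operatorname{sgn}f(X_k(x)),$$
where $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$.

Let $y=K_fu$. As a function of $x$, the value $Su((i+x)h)$ is $\kappa$ times an average of $N$ independent variables. Each has mean $y(ih)$ and second moment $m_i=\int|f(ih-s)||u(s)|^2ds$. Since $(1-\kappa)^2=\kappa^2/N$,
$$\int_0^1|y(ih)-Su((i+x)h)|^2dx=(1-\kappa)^2|y(ih)|^2+\frac{\kappa^2}N\big(m_i-|y(ih)|^2\big)=\frac{m_i}{(1+\sqrt N)^2}.$$
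For every $s$ we have $h\sum_i|f(ih-s)|\le1+hV$, so $h\sum_im_i\le(1+hV)\|u\|^2$.

The distance from $y$ to the step function with values $y(ih)$ is at most $h\|\dot y\|\le hV\|u\|$. The error of $S$ is thus at most
$$hV+\frac{\sqrt{1+hV}}{1+\sqrt N},$$
and we let $h\to0$. The last assertion follows from $\hat\theta_\lambda(j\operatorname{Im}\lambda)=\|\theta_\lambda\|_1$. $\square$

### 3.2. Piecewise affine nodes

The nodes just constructed are very irregular, so it is natural to try simpler motions. We call the nodes *piecewise affine* if every bounded interval splits into finitely many intervals on which they are all affine. Jumps and arbitrary slopes are allowed.

**Theorem 2.** *The infimum of the error over all $N$ and all rules with piecewise affine nodes is $\|\hat f\|_\infty/2$.*

*Proof.* Let such a rule have error at most $\varepsilon<\infty$, and let $u$ be bounded with bounded support. For every bounded continuous function $w$, we can write
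$$S(uw)(t)=\sum_iv_i(t)\,w(a_it+b_i).$$
The sum is finite, with one term for each node and each relevant piece. The data $v_i,a_i,b_i$ do not depend on $w$, and $\sum_iv_i=Su$. By (2), each $v_i$ is in $L_2$. Setting $u$ to zero at finitely many points removes the terms with $a_i=0$, and changes neither $\|u\|$ nor $K_fu$.

The multiplicative group generated by the remaining $a_i$ is abelian and finitely generated. Given $\eta>0$, it therefore contains a finite nonempty Følner set $\Lambda$, with $|a_i\Lambda\,\triangle\,\Lambda|\le\eta^2|\Lambda|$ for all $i$. Put
$$w_\omega(t)=|\Lambda|^{-1/2}\sum_{\mu\in\Lambda}e^{j\omega\mu t}.$$
By Dirichlet's approximation theorem, we can let $\omega\to\infty$ along a sequence on which $e^{j\omega\mu b_i}\to1$ for all $\mu\in\Lambda$ and all $i$.

For $v\in L_2$, the functions $v(t)e^{j\omega\mu t}$ with distinct real $\mu$ are asymptotically orthogonal, by the Riemann–Lebesgue lemma. Hence
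$$\|vw_\omega\|\to\|v\|,\qquad\limsup\big\|v_i\cdot\big(w_\omega(a_i\,\cdot+b_i)-w_\omega\big)\big\|\le\eta\|v_i\| .$$
Moreover $\|K_f(uw_\omega)\|\to0$, because $0\notin\Lambda$ and $\hat f$ tends to zero along the imaginary axis. It follows that
$$\|Su\|=\lim\|w_\omega Su\|\le\limsup\|S(uw_\omega)\|+\eta\sum_i\|v_i\|\le\varepsilon\|u\|+\eta\sum_i\|v_i\| .$$
Letting $\eta\to0$ gives $\|K_fu\|\le2\varepsilon\|u\|$. By density, $\varepsilon\ge\|\hat f\|_\infty/2$.

For the converse we may assume, by approximation in $L_1$, that $f$ is smooth with support in $(0,\vartheta)$. Take fixed nodes $kh\in[0,\vartheta]$ and gains $hf(kh)/2$. By Poisson summation, the frequency response of this rule is $\frac12\sum_m\hat f(j\omega+2\pi jm/h)$. Its error is at most
$$\tfrac12\sup_\omega\sum_m|\hat f(j\omega+2\pi jm/h)|,$$
which tends to $\|\hat f\|_\infty/2$ as $h\to0$. $\square$

### 3.3. Slow nodes

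Freezing a slow rule produces a fixed rule that is accurate on a wide frequency band. This forces the number of nodes to be large.

**Theorem 3.** *There are $c,\varepsilon_0>0$, depending only on $f$ and $\vartheta$, such that for $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/2$,*
$$N_f(\varepsilon,\delta)\ge c\,\varepsilon^{-2}\Big(1+\frac{\ln(1/\delta)}{\ln(1/\varepsilon)}\Big).$$

*Proof.* Multiplying $f$ by a constant, assume that $\hat f(j\omega_0)=\|\hat f\|_\infty=1$. Take $\varepsilon_0\le1/8$ and write $\delta=\varepsilon^\ell$. Consider a rule with $N$ nodes, error at most $\varepsilon$ and speed at most $\delta$.

Theorem 1 gives $N\ge\varepsilon^{-2}/4$, which settles the case $\ell<12$. If $\ell\ge12$ and $N\ge1/\delta$, then $N\ge2^{\ell-2}\varepsilon^{-2}$, which also suffices. Assume now that $\ell\ge12$ and $N<1/\delta$.

Let $\gamma_k$ be the mean of $c_k$ over $[\vartheta,2\vartheta]$, and put $P(\omega)=\sum_k\gamma_ke^{-j\omega\tau_k(\vartheta)}$. On this interval, $|\tau_k(t)-\tau_k(\vartheta)|\le\delta\vartheta$. Lemma 1 with $L=2\vartheta$ and the Cauchy–Schwarz inequality yield
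$$|P(\omega)-\hat f(j\omega)|\le\sqrt2\,\varepsilon\big(1+|\omega|\delta\vartheta\sqrt N\big)\le3\varepsilon\qquad\text{for }|\omega|\vartheta\le\delta^{-1/2}.\tag{4}$$

Set $m=\lfloor\ell/4\rfloor-1$, so that $m\ge\ell/12$ and $2m+2\le\ell/2$. Define
$$M=\lceil(8\varepsilon)^{-2m}\rceil,\qquad\Delta=|\omega_0|+V/\varepsilon,\qquad\omega_{ab}=\omega_0+(a-b)\Delta\quad(1\le a,b\le M).$$
If $\varepsilon_0$ is small enough, then $2\vartheta\Delta\le\varepsilon^{-2}$. Thus
$$|\omega_{ab}|\vartheta\le M\Delta\vartheta\le\varepsilon^{-2m-2}\le\delta^{-1/2},$$
and (4) applies at every $\omega_{ab}$. It gives $|P(\omega_0)|\ge1/2$. For $a\ne b$ we have $|\omega_{ab}|\ge V/\varepsilon$, so it also gives $|P(\omega_{ab})|\le4\varepsilon$.

Following [9], consider the matrix $Q_{ab}=(P(\omega_{ab})/P(\omega_0))^m$. The function $P^m$ is a sum of at most $\binom{N+m-1}m$ exponentials, each of which contributes rank at most one. The diagonal entries of $Q$ equal $1$, and the others have modulus at most $(8\varepsilon)^m$. Therefore
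$$\Big(\frac{e(N+m)}m\Big)^m\ge\operatorname{rank}Q\ge\frac{|\operatorname{tr}Q|^2}{\sum_{a,b}|Q_{ab}|^2}\ge\frac1{M^{-1}+(8\varepsilon)^{2m}}\ge\tfrac12(8\varepsilon)^{-2m}.$$
Taking $m$th roots gives $N\ge m\big(\varepsilon^{-2}/(128e)-1\big)$. This proves the claim for small $\varepsilon_0$. $\square$

## 4. Construction and properties of slow approximations

### 4.1. Averaging on the circle

Let $\mathbb T=\mathbb R/\mathbb Z$. Denote by $\mathscr D_r$ the set of smooth orientation-preserving diffeomorphisms $g$ of $\mathbb T$ with $|\ln g'|\le r$. On $L_2(\mathbb T)$, define
$$T_gv=v\circ g,\qquad\Pi v=\int_{\mathbb T}v,\qquad U_g=(I-\Pi)T_g .$$
Then $\|T_g\|\le e^{r/2}$ for $g\in\mathscr D_r$, and $T_{gh}=T_hT_g$. Since $T_g$ fixes constants, we also have $U_{gh}=U_hU_g$.

We use two published results.

**(H) Hecke operators.** Let $G=PSL_2(\mathbb R)$ and $\Gamma=PSL_2(\mathbb Z)$, with Haar measure normalized so that $\Gamma\backslash G$ has volume one. For a prime $p$, let $\Gamma_p\subset G$ consist of the Möbius maps given by integer matrices of determinant $p$. It is a union of $p+1$ cosets $\Gamma\gamma$. The operator
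$$H_p\Phi(x)=\frac1{p+1}\sum_{\Gamma\gamma\subset\Gamma_p}\Phi(\gamma x)$$
satisfies $\|H_p\Phi-\int\Phi\|\le2p^{-1/3}\|\Phi\|$ on $L_2(\Gamma\backslash G)$.

This follows, even with exponent $25/64$ in place of $1/3$, from the bounds of Deligne [15] and Kim and Sarnak [16]. See [17] for Hecke operators on $\Gamma\backslash G$. Applied coordinatewise, (H) also holds for functions with values in a Hilbert space.

**(A) Operator amplification** [14, Theorem 1.10 and Section 1.5]. For every $\beta>0$ there is $C$ with the following property. Suppose that $n$ contractions on a Hilbert space have an average of norm at most $0.95$, and let $0<\eta\le1/2$. Then there is a list of at most $Cn\eta^{-2-\beta}$ products of these contractions, of a common length at most $C\ln(1/\eta)$, whose average has norm at most $\eta$.

Our first lemma is a quantitative form of the expansion in [10,11]. We derive it from (H) by unfolding, in the spirit of [17,18].

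**Lemma 2.** *There is an absolute constant $C$ with the following property. For $0<r\le1/100$, there are $g_1,\dots,g_q\in\mathscr D_r$ and weights $w_i\ge0$ such that $q\le r^{-C}$ and*
$$\Big\|\sum_iw_iT_{g_i}-\Pi\Big\|\le0.01 .$$

*Proof.* Identify the upper half-plane with the unit disc, sending $j$ to the centre $o$, and identify the boundary with $\mathbb T$. The stabilizer of $o$ in $G$ is the group of rotations. Let $B_r$ be the set of $g\in G$ that move $o$ by hyperbolic distance at most $r$. The boundary derivative of $g$ is a Poisson kernel, so $B_r\subset\mathscr D_r$.

The set $B=B_{r/2}$ is invariant under inversion and under rotations, and its Haar measure satisfies $|B|\ge cr^2$. A matrix in $SL_2(\mathbb R)$ moves $o$ by a distance $d$ such that $2\cosh d$ is the sum of the squares of its entries. Thus only two elements of $\Gamma$ move $o$ by less than $1/2$. Consequently, each coset $\Gamma x$ meets $B_r$ in at most two points.

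For $u,v\in L_2(\mathbb T)$, define functions on $\Gamma\backslash G$ with values in $L_2(\mathbb T)$ by
$$\Phi(x)=\sum_{\gamma\in\Gamma}1_B(\gamma x)\,T_{\gamma x}u,\qquad\Psi(x)=\sum_{\gamma\in\Gamma}1_B(\gamma x)\,(T_{\gamma x}^{-1})^*v .$$
Each sum has at most two nonzero terms, so $\|\Phi\|^2\le3|B|\|u\|^2$ and $\|\Psi\|^2\le3|B|\|v\|^2$.

We have $\langle T_yu,(T_x^{-1})^*v\rangle=\langle T_{yx^{-1}}u,v\rangle$. Unfolding the sums therefore gives
$$\langle H_p\Phi,\Psi\rangle=\frac1{p+1}\sum_{\gamma\in\Gamma_p}|B\cap\gamma^{-1}B|\,\langle T_\gamma u,v\rangle,$$
$$\Big\langle\int\Phi,\int\Psi\Big\rangle=\int_B\!\int_B\langle T_{yx^{-1}}u,v\rangle\,dy\,dx=|B|^2\langle\Pi u,v\rangle .$$
For the last equality, replace $y$ by $ky$ and average over the rotations $k$.

Put $w_\gamma=|B\cap\gamma^{-1}B|/((p+1)|B|^2)$. By (H),
$$\Big\|\sum_{\gamma\in\Gamma_p}w_\gamma T_\gamma-\Pi\Big\|\le\frac{6p^{-1/3}}{|B|}.$$
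A weight vanishes unless $\gamma\in B_r$, so at most $2(p+1)$ weights are nonzero. It remains to choose a large enough prime $p$ of order $r^{-6}$. $\square$

To reduce this polynomial number of maps to a logarithmic one, we let a single map run through all of them in turn. A few rotations then average over the successive time slots.

**Lemma 3.** *There is an absolute constant $C$ with the following property. For $0<r\le1/100$, there is a list of at most $C\ln(1/r)$ elements $g\in\mathscr D_r$ whose operators $U_g$ have an average of norm at most $0.95$.*

*Proof.* Apply Lemma 2 with $r/4$. Testing on constants shows that $|\sum w_i-1|\le0.01$. After normalizing the weights to have sum one,
$$\Big\|\sum_iw_iT_{g_i}-\Pi\Big\|\le0.03 .$$
Choose lifts $g_i(x)=x+b_i(x)$, where $b_i$ is $1$-periodic, $|b_i|\le1$ and $|b_i'|\le r/3$. Put
$$n_0=\lceil4/r\rceil,\qquad n_i=\lfloor1000qn_0w_i\rfloor,\qquad M=\sum_{i=1}^q(n_i+2n_0).$$
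Then $1000qn_0\le M\le r^{-C}$. In particular $n_i/M\le w_i$, and
$$\sum_i|w_i-n_i/M|=2qn_0/M\le0.002.\tag{5}$$

Cut $[0,M)$ into consecutive intervals $J_i$ of lengths $n_i+2n_0$. Choose smooth functions $\chi_i:J_i\to[0,1]$ that vanish near the ends of $J_i$, equal one on its central $n_i$ unit intervals, and satisfy $|\chi_i'|\le r/3$. Define
$$\psi(x)=x+\chi_i(x)b_i(x)\quad(x\in J_i),\qquad\psi(x+M)=\psi(x)+M .$$
Since $|\psi'-1|\le2r/3$, the map $g(x)=\psi(Mx)/M$ defines an element of $\mathscr D_r$.

Let $\Pi_M$ be the orthogonal projection onto the $1/M$-periodic functions. Identify its range with $L_2(\mathbb T)$ through $v\mapsto v(M\,\cdot)$. On this range, $\Pi_MT_g$ becomes the operator
$$v\longmapsto\frac1M\sum_{l=0}^{M-1}v(\psi(x+l)),\qquad0\le x<1 .$$
The central unit intervals contribute $\sum_i(n_i/M)T_{g_i}v$. Each of the other $2qn_0$ intervals contributes a function of norm at most $2\|v\|/M$. With (5), this gives $\|\Pi_MT_g\Pi_M-\Pi\|\le0.1$. Multiplying by $I-\Pi$, we obtain
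$$\|\Pi_MU_g\Pi_M\|\le0.1 .$$

Let $v$ be a unit vector, and put $a=\|\Pi_Mv\|$ and $b=\|v-\Pi_Mv\|$. Since $\|U_g\|\le1.01$ and $a^2+b^2=1$,
$$\|(\Pi_M+U_g)v\|^2\le a^2+1.01^2+2a(0.1a+1.01b)\le1.8^2 .$$

By Hoeffding's inequality and a union bound, as in [19], there are integers $l_1,\dots,l_n$ with $n\le C\ln M$ such that
$$\Big|\frac1n\sum_{i=1}^ne^{2\pi jkl_i/M}\Big|\le0.1\qquad\text{for }k=1,\dots,M-1 .$$
Let $R$ be the average of the composition operators of the rotations by $l_i/M$. In the Fourier basis, we see that $\|R-\Pi_M\|\le0.1$.

Our list consists of these $n$ rotations and $n$ copies of $g$. The corresponding average is $\frac12(I-\Pi)(R+U_g)$, whose norm is at most $(1.8+0.1)/2=0.95$. $\square$

**Lemma 4.** *For every $\beta>0$ there is $C$ with the following property. For $0<\eta,\delta\le1/2$, there are $g_1,\dots,g_N\in\mathscr D_{\delta/2}$ with $N\le C\eta^{-2-\beta}\ln(1/\delta)$, and a smooth function $\rho:\mathbb T\to[1/2,2]$, such that*
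$$Av=\frac1N\sum_{k=1}^N(v/\rho)\circ g_k$$
*satisfies $\|A-\Pi\|\le\eta$.*

*Proof.* Let $t_0=C\ln(4/\eta)\ge1$ bound the length of the products in (A), for accuracy $\eta/4$ and parameter $\beta/2$. Apply Lemma 3 with $r=\delta/(50t_0)$, and then apply (A) to the contractions $e^{-r/2}U_g$. The products correspond to compositions $g_k\in\mathscr D_{t_0r}\subset\mathscr D_{\delta/2}$, and
$$\Big\|\frac1N\sum_kU_{g_k}\Big\|\le e^{t_0r/2}\,\frac\eta4\le\frac\eta2 .$$
Their number is at most $C\eta^{-2-\beta/2}\ln(50t_0/\delta)$, which is within the stated bound.

Set $\rho=N^{-1}\sum_k(g_k^{-1})'$, so that $1/2\le\rho\le2$. A change of variables gives $\Pi A=\Pi$. Hence $(A-\Pi)v=N^{-1}\sum_kU_{g_k}(v/\rho)$, which has norm at most $\eta\|v\|$. $\square$

### 4.2. Approximation with slow nodes

**Theorem 4.** *For every $\beta>0$ there is $C=C(f,\vartheta,\beta)$ such that, for $0<\varepsilon,\delta\le1/2$,*
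$$N_f(\varepsilon,\delta)\le C\varepsilon^{-2-\beta}\ln(1/\delta).$$
*This bound is met by a rule whose nodes and gains are smooth and $4\vartheta$-periodic, with $\tau_k>0$ and $|c_k|\le C/N$. The gains are real if $f$ is real.*

*Proof.* A change of time unit, with the corresponding rescaling of $f$, preserves errors and speeds. We may thus assume that $\vartheta=1/4$.

Restrict $f$ to $[2h,\vartheta-2h]$ and convolve it with a standard mollifier supported in $[-h,h]$. The result $\varphi$ is smooth, is supported in $[h,\vartheta-h]$, and satisfies $|\varphi|\le\sup|f|$. Since $f$ has bounded variation,
$$\|f-\varphi\|_1\le Ch,\qquad|\hat\varphi(j\omega)|\le\frac C{(1+|\omega|)(1+h|\omega|)} .$$
Taking $h$ to be a small constant multiple of $\varepsilon$, we obtain
$$\|K_f-K_\varphi\|\le\frac\varepsilon2,\qquad W:=\frac1{2\pi}\int|\hat\varphi(j\omega)|\,d\omega\le C\ln(1/\varepsilon).$$
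Apply Lemma 4 with parameter $\beta/2$ and $\eta=\varepsilon/(4+4W)$. The number $N$ of maps is then within the stated bound.

Lift $g_k$ to $\mathbb R$ and put $\sigma_k(t)=t-g_k(t)$. This function is $1$-periodic, and $|\sigma_k'|\le e^{\delta/2}-1\le\delta$. Its range is an interval of length at most $1/4$, so at most one integer translate of the range meets $[0,1/4]$. If there is such a translate, choose the lift so that it is the range itself. Define
$$Su(t)=\frac1N\sum_k\frac{\varphi(\sigma_k(t))}{\rho(g_k(t))}\,u(t-\sigma_k(t))=\frac1N\sum_k\ \sum_{s\in g_k(t)+\mathbb Z}\frac{\varphi(t-s)u(s)}{\rho(s)}.\tag{6}$$

Let $\zeta:\mathbb R\to[h/2,\vartheta]$ be smooth, $1$-Lipschitz, and equal to the identity on $[h,\vartheta-h]$. Then $\tau_k=\zeta\circ\sigma_k$ agrees with $\sigma_k$ wherever the $k$th gain is nonzero. So $S$ is a rule with nodes $\tau_k$. It has speed at most $\delta$, and its nodes and gains have the stated properties.

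It remains to estimate the error. For $a\in\frac12\mathbb Z$, let $J=[a,a+\frac12)$ and $J'=[a-\frac12,a+\frac12)$. When $t\in J$, only points $s\in J'$ contribute to (6) or to $K_\varphi u(t)$. Each class $g_k(t)+\mathbb Z$ has exactly one point in $J'$.

Let $v_\omega$ be the $1$-periodic function equal to $e^{-j\omega s}u(s)$ on $J'$. Fourier inversion of $\varphi$ gives, for $t\in J$,
$$(S-K_\varphi)u(t)=\frac1{2\pi}\int\hat\varphi(j\omega)\,e^{j\omega t}\,\big((A-\Pi)v_\omega\big)(t)\,d\omega .$$
By Minkowski's inequality,
$$\|(S-K_\varphi)u\|_{L_2(J)}\le W\eta\,\|u\|_{L_2(J')} .$$
Squaring and summing over $a$ yields $\|S-K_\varphi\|\le\sqrt2\,W\eta\le\varepsilon/2$. $\square$

Theorems 3 and 4 together give the main result.

**Corollary 1.** *As $\varepsilon\to0$, uniformly in $0<\delta\le1/2$,*
$$N_f(\varepsilon,\delta)=\varepsilon^{-2+o(1)}\ln(1/\delta).$$
*For each sufficiently small fixed $\varepsilon$, there are $c,C>0$ such that, for all large $N$, the infimum of the speeds of rules with $N$ nodes and error at most $\varepsilon$ lies between $e^{-CN}$ and $e^{-cN}$.*

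### 4.3. Properties in other norms

The rules of Theorem 4 are uniformly bounded on $L_1$ and on $L_\infty$, because $|c_k|\le C/N$ and $|\dot\tau_k|\le1/2$. By Riesz–Thorin interpolation, they converge to $K_f$ as $\varepsilon\to0$ in every $L_p$-induced norm with $1<p<\infty$.

For $p=\infty$, the argument of [6, Theorem 2] extends to all rules. Suppose that the $L_\infty$-induced error is $\varepsilon$. For almost every $t\in(\vartheta,2\vartheta)$, the inequality $|(K_f-S)u(t)|\le\varepsilon\sup|u|$ holds on a countable dense subset of $C[0,2\vartheta]$, and hence on the whole space. This functional of $u$ is the sum of an absolutely continuous measure of norm $\|f\|_1$ and an atomic measure. Therefore $\varepsilon\ge\|f\|_1$.

## 5. Application to stabilization of time-delay systems

Consider the plant
$$\dot x(t)=\lambda x(t)+u(t-\vartheta),\qquad\lambda>0,$$
with zero initial data. The example in [6] is $\lambda=\vartheta=1$. The predictor that assigns the pole $-\lambda$ contains $K_f$ with $f=2\lambda\theta_\lambda$. Replacing $K_f$ by a rule $S$ gives the control law
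$$u=-2\lambda e^{\lambda\vartheta}x-Su+v,\tag{7}$$
where $v$ is an external input. This law contains no filter.

**Corollary 2.** *There is $C=C(\lambda,\vartheta)$ with the following property. For every $0<\delta\le1/2$, there is a real, smooth, periodic rule of speed at most $\delta$, with at most $C\ln(1/\delta)$ nodes, for which (7) stabilizes the plant. More precisely, for each $v\in L_2$ the loop has a unique locally square integrable solution, and*
$$\|u\|\le2\|v\|,\qquad\|x\|\le2\|v\|/\lambda .$$

*Proof.* Apply Theorem 4 with $\varepsilon=1/2$. A direct computation gives
$$1+\hat f(s)+2\lambda e^{\lambda\vartheta}\frac{e^{-\vartheta s}}{s-\lambda}=\frac{s+\lambda}{s-\lambda}.$$
Let $D$ be the causal isometry with transfer function $(s-\lambda)/(s+\lambda)$. The loop is equivalent to
$$u=D\xi,\qquad\xi=v+(K_f-S)D\xi .$$
The operator $(K_f-S)D$ is causal and has norm at most $1/2$. So the solution exists, is unique on every finite interval, and satisfies $\|u\|=\|\xi\|\le2\|v\|$. The bound on $x$ follows from $\hat x=e^{-\vartheta s}\hat\xi/(s+\lambda)$. $\square$

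The same proof gives stability for any rule with error below one. By Theorem 1, unrestricted nodes achieve this whenever $1+\sqrt N>2(e^{\lambda\vartheta}-1)$. For the example in [6], six such nodes suffice.

## 6. Conclusion

For the $L_2$-induced norm, the impossibility of approximating a distributed delay by pointwise delays extends to all piecewise affine delays. It disappears for suitable smooth delays, however slowly they move. We found the exact optimal error for elementary kernels with unrestricted nodes. For slow nodes, we determined the number required up to a factor $\varepsilon^{-o(1)}$, uniformly in the speed. Removing this factor remains open.

The slow rules depend on exact node trajectories. By Theorem 2, any piecewise linear interpolation of their nodes brings the error back to at least $\|K_f\|/2$. They show what pointwise delays can achieve in principle, and do not replace the filters of [4–6] in a practical implementation.
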